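# Does Publication Bias Lower the Replication Rate in the Long Run?

Claude

*Autonomous unpublished manuscript*

*When the power of original studies is held fixed, suppressing insignificant results leaves the replication rate unchanged (Vu 2022). I show that this conclusion reverses when sample sizes are planned from the published record. If each study is powered to detect the pooled estimate of its predecessors, true power converges almost surely to a limit common to all nonzero effects. The long-run replication rate is then independent of the distribution of these effects. It rises strictly with the probability of publishing insignificant results, and identifies that probability. For null effects, a sharp threshold separates literatures that correct themselves exponentially fast from those whose meta-analytic t-ratio diverges. The same threshold governs how long small effects remain underpowered. I also give a corrected power rule, and the minimax rate for attaining intended power when the publication rule is unknown.*

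Large replication projects confirm fewer findings than they are designed to. Against intended power of 92%, Camerer et al. (2016) replicated 61% of findings in experimental economics, and Open Science Collaboration (2015) replicated 36% in psychology. Publication bias is often blamed, but existing theory points elsewhere. Vu (2022) proves that the replication rate is invariant to the suppression of insignificant results. Vu and Faridani (2026) prove a similar invariance at each p-value, and attribute low replicability to low power in original studies.

These results take the power of original studies as given, and Vu (2022) notes that the distribution of studies may in fact be endogenous. One reason lies in the subject of his article. Replicators choose sample sizes to detect a published estimate, and other researchers can use the same rule. Today's power then depends on what was published yesterday. In this article, I solve the model obtained by closing this loop.

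The first main result concerns nonzero effects. From any starting point, true power converges to the level at which the mean *published* t-ratio equals the planned one. The effect size drops out of this equation, while the publication rule remains. With fixed power, the replication rate depends on true effects and not on the publication of insignificant results. In the long run, the opposite is true. A field that plans for 80% power and publishes only significant results ends up with 55% power, although its own meta-analyses continue to imply 80%.

The second main result concerns null and small effects. A false finding is corrected exponentially fast if the mean published t-ratio under the null is less than *half* the planned t-ratio. Above that threshold, the meta-analytic t-ratio diverges with probability one, and the estimated effect follows an explicit power law. I also find the exact exponent for the number of studies needed before a small effect is studied with adequate power.

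The last part of the article considers remedies. If only insignificant results are suppressed, a simple change to the power rule restores intended power without knowledge of how many are missing. If the publication rule is unknown, every design incurs worst-case loss of order at least $\sqrt T$ over $T$ studies, and a design built on one large study attains this order.

That inflated estimates lead to underpowered follow-ups is well known (Button et al. 2013; Anderson and Maxwell 2017). Kulinskaya, Huggins and Dogo (2016) and ter Schure and Grünwald (2019) study biases that arise, even without selective publication, when earlier results determine later studies. Nissen et al. (2016) show that publication bias can "canonize" false claims when experiments are binary with fixed error rates, and I borrow their term. Smaldino and McElreath (2016) explain low power through competition between laboratories. The steady state here is self-confirming in the spirit of Esponda and Pouzo (2016), and the convergence proof uses stochastic approximation, as do Heidhues, Kőszegi and Strack (2021). To my knowledge, the long-run replication rate, the threshold and the exponents below are new.

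## I. Simple Example

Many teams study a treatment with effect $\theta>0$. Significant results are always published, and insignificant results are published with probability $\beta_p$. Each team computes the meta-analytic estimate $M$ and plans for 80% power, which means choosing the standard error $\sigma=M/2.80$.

Suppose that $M$ settles down. New published estimates must then average $M$, so published t-ratios must average 2.80. Without publication bias, this requires $\theta/\sigma=2.80$. When only significant results appear, the same average is reached at $\theta/\sigma=2.08$. Table 1 shows the consequences.

**Table 1. Steady states when studies plan for 80% power**

| | $\beta_p=1$ | $\beta_p=0.5$ | $\beta_p=0.1$ | $\beta_p=0$ |
|---|---|---|---|---|
| $\theta/\sigma$ | 2.80 | 2.62 | 2.29 | 2.08 |
| $M/\theta$ | 1.00 | 1.07 | 1.22 | 1.35 |
| Power computed from $M$ | 0.80 | 0.80 | 0.80 | 0.80 |
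| True power | 0.80 | 0.74 | 0.63 | 0.55 |
| Replication rate, same sample size | 0.80 | 0.74 | 0.63 | 0.55 |
| Replication rate, 92% intended power | 0.83 | 0.81 | 0.76 | 0.72 |

*Notes:* Entries are numerical evaluations of the limits in Propositions 1 and 2.

No entry depends on $\theta$, and both replication rates fall as more results are suppressed. The calculation assumes that the literature converges, and it says nothing about $\theta=0$. The next section addresses both points.

## II. General Case

### *A. Model of a Cumulative Literature*

Let $c=1.96$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. A study whose t-ratio is $N(\mu,1)$ has power $\Pi(\mu)=\Phi(\mu-c)+\Phi(-\mu-c)$. Intended power $1-\beta$ corresponds to the planned t-ratio $h=c-\Phi^{-1}(\beta)$, which I assume is positive. The model adds a planning stage to those of Andrews and Kasy (2019) and Vu (2022).

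1. **Draw a question.** The true effect $\theta$ and the first published study $(X_1,\sigma_1)$ have an arbitrary joint distribution with $X_1\ne0$. Except in Proposition 2, I condition on them.

2. **Pool the evidence.** After $t$ published studies, define
$$W_t=\sum_{i\le t}\sigma_i^{-2},\qquad M_t=W_t^{-1}\sum_{i\le t}\sigma_i^{-2}X_i,\qquad Q_t=W_tM_t^2 .$$
Thus $M_t$ is the meta-analytic estimate and $Q_t$ is its squared t-ratio.

3. **Plan the next study.** The common power rule sets $\sigma_{t+1}=|M_t|/h$.

4. **Estimate and publish.** Independent studies with this standard error are run until one is published. Its estimate is $X_{t+1}$, and the process returns to Stage 2.

Measure the published t-ratio and the standardized true effect in the direction of the current estimate:
$$V_{t+1}=\operatorname{sign}(M_t)\frac{X_{t+1}}{\sigma_{t+1}},\qquad \mu_t=\operatorname{sign}(M_t)\frac{\theta}{\sigma_{t+1}}=\frac{h\theta}{M_t}.$$
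Let $\mathcal F_t$ be the history through study $t$.

**Assumption 1** (Reporting). *Given $\mathcal F_t$, the t-ratio $V_{t+1}$ has density $f_{\mu_t}$, where*

*(a) $f_\mu(v)\le C_0\,\phi(v-\mu)$ for all $\mu,v$ and some constant $C_0$;*

*(b) the mean $\zeta(\mu)=\int vf_\mu(v)\,dv$ is continuous and strictly increasing.*

This assumption is maintained throughout the section. Write $\zeta_0=\zeta(0)$. The next lemma shows that the assumption covers both selective publication and specification search.

**Lemma 1** (Examples). *Suppose each study computes $J\ge1$ independent $N(\mu,1)$ t-ratios and reports the largest, $v$, which is published with probability $p(v)$. If $p$ is bounded away from zero outside some bounded interval, Assumption 1 holds.*

The case $J=1$ is pure publication bias. An asymmetric $p$ lets journals favor results that agree with the current estimate. Proofs not given in the text are in the Appendix.

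**Lemma 2** (Laws of motion). *Let $\gamma_t=h^2/(Q_t+h^2)$. Then*
$$W_{t+1}=\frac{W_t}{1-\gamma_t},\qquad M_{t+1}=M_t\Big(1-\gamma_t+\gamma_t\frac{V_{t+1}}h\Big),\tag{1}$$
$$Q_{t+1}=Q_t+h(2V_{t+1}-h)+\gamma_t(V_{t+1}-h)^2\le Q_t+V_{t+1}^2.\tag{2}$$

*Proof.* The new study has precision $h^2/M_t^2=h^2W_t/Q_t$, so its weight in $M_{t+1}$ is $\gamma_t$. Its estimate is $X_{t+1}=M_tV_{t+1}/h$. This gives (1), and hence $Q_{t+1}=(Q_t+hV_{t+1})^2/(Q_t+h^2)$. Expanding and using $\gamma_t<1$ gives (2). $\square$

Since $V_{t+1}$ has a density, $M_t\neq0$ for all $t$ almost surely, so the process is well defined.

### *B. Long-Run Power*

Refinements of the common power rule allow for sampling error in $M_t$. The following definition includes safeguard power (Perugini, Gallucci and Costantini 2014) and predictive power (see Micheloud and Held 2022), when each is capped at a fixed multiple of the usual sample size.

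**Definition 1** (Adjusted power rule). *An adjusted rule replaces $h$ in Stage 3, and in the formula for $\mu_t$, by $h_t=H(Q_t)$. Here $H$ is bounded above and away from zero, and $H(q)\to h$ as $q\to\infty$.*

**Proposition 1** (Power converges to a common limit). *Suppose $\theta\ne0$ and $\zeta_0<h$. Let $\mu^*>0$ be the unique solution of*
$$\zeta(\mu^*)=h.\tag{3}$$
*Under the common power rule or any adjusted rule, almost surely*
$$\mu_t\to\mu^*,\qquad M_t\to\frac{h}{\mu^*}\,\theta,\qquad \sigma_t\to\frac{|\theta|}{\mu^*}.$$
*True power therefore converges to $\Pi(\mu^*)$, while apparent power $\Phi(|M_t|/\sigma_t-c)$ converges to $1-\beta$.*

Convergence is global: the first estimate may have any size and either sign. Adjustments for sampling error do not change the limit, because sampling error vanishes while the bias remains.

The condition $\zeta_0<h$ is mild. If $J=1$ and $p=1$ on $[c,\infty)$, then
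$$\zeta_0\le\phi(c)/\Phi(-c)\approx2.34,\tag{4}$$
because publishing values below $c$ can only lower the mean. Intended power of 65% is then enough.

In the limit, standard errors are proportional to true effects. This violates the independence assumption behind the metastudy estimator that Vu (2022) uses, even if it holds for the first study of each question.

### *C. The Replication Rate and Publication Bias*

Suppose now that $J=1$, that $p(v)=1$ for $|v|\ge c$, and that $p(v)=p_{insig}(v)\in[0,1]$ otherwise. I call this *selection on significance*.

**Definition 2** (Replication rate). *Draw a question and take its $t$-th published study. The replication rate $RR_t$ is the probability, given that this study is significant, that an unbiased normal replication is significant with the same sign.*

Let $R(\mu)$ be this probability for a study with standardized effect $\mu$. If replicators use the common power rule with planned t-ratio $h_r$, their standard error is $|X|/h_r$, and
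$$R(\mu)=\frac1{\Pi(\mu)}\int_{|v|\ge c}\Phi\Big(\frac{h_r\mu}{v}-c\Big)\phi(v-\mu)\,dv.\tag{5}$$
If they use $k>0$ times the original sample size, then
$$R(\mu)=\frac{\Phi(\mu-c)\Phi(\sqrt k\mu-c)+\Phi(-\mu-c)\Phi(-\sqrt k\mu-c)}{\Pi(\mu)}.\tag{6}$$

**Lemma 3** (Monotonicity). *The function (6) is strictly increasing on $(0,\infty)$. So is (5), if replications have intended power of at least 80%.*

**Proposition 2** (The long-run replication rate identifies publication bias). *Assume selection on significance, $h\ge c$ and $\mathbb P(\theta=0)=0$. Under either replication design in Lemma 3, $RR_t\to RR_\infty=R(\mu^*)$. Moreover:*

1. *$RR_\infty$ does not depend on the distribution of $(\theta,X_1,\sigma_1)$.*
2. *$RR_\infty$ strictly increases when $p_{insig}$ is raised on a set of positive measure and lowered nowhere.*
3. *If $p_{insig}$ is a constant $\beta_p$, then*
$$\beta_p=\frac{\int_{|v|\ge c}(v-h)\phi(v-\mu)\,dv}{\int_{|v|<c}(h-v)\phi(v-\mu)\,dv}\qquad\text{at }\mu=R^{-1}(RR_\infty).$$

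*Proof.* At $\mu=0$ the two significant tails cancel in the mean, so $\zeta_0<c\le h$ and Proposition 1 applies. Define
$$s(\mu)=\Pi(\mu)\Big/\int p(v)\phi(v-\mu)\,dv,$$
the probability that a published study is significant. It is continuous and positive. By bounded convergence,
$$RR_{t+1}=\frac{\mathbb E[s(\mu_t)R(\mu_t)]}{\mathbb E[s(\mu_t)]}\to R(\mu^*).$$
Equation (3) can be written as
$$\int(v-h)\,p(v)\,\phi(v-\mu^*)\,dv=0.\tag{7}$$
It involves only $p$ and $h$, which proves part 1. Insignificant results have $v<h$, so raising $p_{insig}$ makes the integral negative at the old $\mu^*$. Since the new mean function is increasing, the new solution is larger. Lemma 3 then gives part 2. Solving (7) for $\beta_p$ gives part 3. $\square$

Without publication bias, $\mu^*=h$. Any suppression of insignificant results therefore lowers both long-run power and the long-run replication rate.

Proposition 2 is consistent with the invariance theorem of Vu (2022), which appears here as the fact that the function $R$ does not involve $p_{insig}$. Publication bias determines the point at which $R$ is evaluated. Evidence that low power explains failed replications thus leaves open that publication bias is their cause.

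### *D. Null and Small Effects*

When $\theta=0$, two forces compete. Biased reports add spurious evidence. Falling estimates, however, call for larger studies, which outweigh the earlier ones. Equation (2) shows that the balance turns on the sign of $2\zeta_0-h$.

**Proposition 3** (Threshold for self-correction). *Suppose $\theta=0$ and studies follow the common power rule.*

1. *(Self-correction.) If $\zeta_0<h/2$, then $\sup_t\mathbb E e^{\lambda Q_t}<\infty$ for some $\lambda>0$. Almost surely,*
$$\frac1t\sum_{s\le t}\gamma_s\to g=\frac{h(h-2\zeta_0)}{\int(v-h)^2f_0(v)\,dv}>0,\qquad \limsup_{t\to\infty}\frac{\log|M_t|}{t}\le-\frac g2 .$$

2. *(Canonization.) If $\zeta_0>h/2$, then almost surely $Q_t/t\to h(2\zeta_0-h)$, and*
$$t^{(h-\zeta_0)/(2\zeta_0-h)}\,M_t$$
*converges to a finite, nonzero limit.*

In the first case, the newest study keeps a positive average weight $g$, so old errors are forgotten. When $h/2<\zeta_0<h$, the estimate declines toward zero and sample sizes grow without bound. Yet the sign of the estimate eventually freezes and its p-value tends to zero. The model thus produces a decline effect (Schooler 2011) together with growing confidence in a false claim.

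By Proposition 1, a small nonzero effect is eventually studied with power near $\Pi(\mu^*)$. The next result gives the waiting time.

**Proposition 4** (Time to adequate power). *Suppose $\zeta_0<h$ and studies follow the common power rule. Fix $(X_1,\sigma_1)$ and $\bar\mu\in(0,\mu^*)$. Let $\tau=\min\{t:|\mu_t|\ge\bar\mu\}$ be the number of studies published before one is run with true power at least $\Pi(\bar\mu)$. As $\theta\to0$ through nonzero values,*
$$\frac{\log\tau}{\log(1/|\theta|)}\to\nu=\frac{\max\{2\zeta_0-h,\,0\}}{h-\zeta_0}\qquad\text{in probability}.$$

Below the threshold, the wait grows more slowly than any power of $1/|\theta|$. Above it, the wait is polynomial, even for power only slightly above 5%. The reporting process affects the exponent only through $\zeta_0$.

## III. Applications

### *A. Which Literatures Correct Themselves?*

With 80% intended power, the threshold is $h/2=1.40$. Table 2 evaluates several reporting processes. The psychology rule is the estimate in Vu (2022): relative publication probabilities are 0.012 for $|v|<1.64$ and 0.299 for $1.64\le|v|<1.96$. It was estimated without specification search and serves here as an illustration.

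**Table 2. Null and small effects when studies plan for 80% power**

| Publication rule | $J$ | $\zeta_0$ | Null effect is | $\nu$ |
|---|---|---|---|---|
| Any symmetric rule | 1 | 0 | corrected | 0 |
| All results published | 2 | 0.56 | corrected | 0 |
| $p=1$ for $v\ge c$, otherwise 0.01 | 1 | 1.67 | canonized | 0.5 |
| Psychology rule | 2 | 1.89 | canonized | 1.1 |
| Only significant results | 2 | 2.28 | canonized | 3.4 |

Symmetric publication bias alone does not canonize a null effect. Nor does reporting the better of two analyses. Together they can.

Preventing canonization through sample size alone is costly. The bound (4) is approached when almost nothing below $c$ is published. Guarding against all rules covered by (4) therefore requires $h\approx4.68$. This is intended power of 99.7%, or 2.8 times the sample size planned for 80%.

### *B. A Corrected Power Rule*

Under selection on significance there is a cheaper remedy. It uses the truncated-normal correction of Hedges (1984), which needs to be evaluated only at the target.

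**Corollary 1** (Restoring intended power). *Assume selection on significance. Suppose researchers pool only significant results and replace $h$ in Stage 3 by*
$$h^\dagger=h+\frac{\phi(h-c)-\phi(h+c)}{\Pi(h)}.$$
*For every $p_{insig}$, almost surely $|\theta|/\sigma_t\to h$ if $\theta\ne0$, and $M_t\to0$ exponentially fast if $\theta=0$.*

*Proof.* The significant results follow the model with $p(v)=\mathbf 1\{|v|\ge c\}$ and planned t-ratio $h^\dagger$. For this $p$, we have $\zeta(h)=h^\dagger$ and $\zeta_0=0$. Apply Propositions 1 and 3. $\square$

To obtain 80% power in the long run, a field should plan for about 88% power against the pooled significant results.

### *C. Unknown Publication Bias*

Corollary 1 requires that significant results be reported without further distortion. To see what is possible otherwise, let a planner choose $\sigma_1,\dots,\sigma_T$ sequentially, as arbitrary and possibly randomized functions of earlier published results. The planner knows that $\theta\in[1,2]$. An estimate $X\sim N(\theta,\sigma^2)$ is published with unknown probability $p(X/\sigma)\in[\frac12,1]$. The loss is
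$$L_T(\theta,p)=\mathbb E\sum_{t\le T}(\theta/\sigma_t-h)^2 .$$
It is quadratic near intended power and grows in proportion to sample size for large studies.

**Proposition 5** (The cost of unknown publication bias). *There are constants $0<C_1<C_2$ such that, for all large $T$,*
$$C_1\sqrt T\le\inf_{\text{designs}}\ \sup_{\theta,p}L_T(\theta,p)\le C_2\sqrt T .$$
*The upper bound is attained by running one study with $\sigma_1=T^{-1/4}$ and planning all later studies from it alone. This design has loss $O(\sqrt T)$ under any reporting process satisfying Assumption 1(a).*

By comparison, Proposition 1 implies that the common power rule accumulates loss at least linearly whenever $\mu^*\ne h$. Stanley, Jarrell and Doucouliagos (2010) recommend relying on the most precise studies. Proposition 5 shows that a version of their advice is rate-optimal for planning.

## IV. Conclusion

When researchers plan studies from the published record, publication bias becomes a cause of low power. It sets the long-run replication rate, and it helps decide whether false findings are corrected. Publishing insignificant results leaves the replicability of existing findings unchanged, but raises that of later findings if researchers use those results in planning.

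These conclusions assume a common effect within each question and unconstrained sample sizes. I have not fitted the model to data. The rates observed in economics and psychology lie below the last row of Table 1, so those steady states cannot be the whole explanation. Null effects and slowly converging literatures are two further sources of failure within the model. Measuring how strongly actual sample sizes respond to published estimates would show how much this feedback matters in practice.

## Appendix

Throughout, $C$ denotes a constant that may change between lines and does not depend on $t$ or $\theta$. By Assumption 1(a), $V-\mu$ has a bounded density and Gaussian tails, uniformly in $\mu$. In particular, $|\zeta(\mu)-\mu|\le C$ and $\operatorname{Var}_\mu(V)\le C$.

## A. Properties of the Model

**Proof of Lemma 1.** The largest of $J$ standard normals has density $g_J=J\phi\Phi^{J-1}\le J\phi$, and
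$$f_\mu(v)=\frac{p(v)g_J(v-\mu)}{\int p(u)g_J(u-\mu)\,du}.$$
The denominator is positive and continuous in $\mu$, and is bounded away from zero as $|\mu|\to\infty$. This gives (a). Continuity of $\zeta$ follows from dominated convergence. Since $g_J$ is strictly log-concave, $g_J(v-\mu')/g_J(v-\mu)$ is strictly increasing in $v$ when $\mu'>\mu$. Reweighting a density by a strictly increasing function strictly raises its mean, which gives (b). $\square$

**Proof of Lemma 3.** Expression (6) equals
$$\frac12\,\Pi(\sqrt k\mu)+\frac12\cdot\frac{\Phi(\mu-c)-\Phi(-\mu-c)}{\Phi(\mu-c)+\Phi(-\mu-c)}\,\big[\Phi(\sqrt k\mu-c)-\Phi(-\sqrt k\mu-c)\big].$$
All three functions in this display are positive and strictly increasing for $\mu>0$.

For (5), substitute $v=\mu+e$ and differentiate $\Pi R$. With
$$\omega(v)=v^{-2}\phi(h_r\mu/v-c),\qquad R_\pm=\Phi(\pm h_r\mu/c-c),$$
we obtain
$$\Pi R'=h_r\int_{|\mu+e|\ge c}e\,\omega(\mu+e)\phi(e)\,de+\phi(c-\mu)(R_+-R)+\phi(c+\mu)(R-R_-).$$
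Since $R_-<R<R_+$, the last two terms are positive.

It remains to show that the integral is nonnegative. For $e>0$, if $|\mu-e|\ge c$ then $\mu+e\ge c$. Pairing $-e$ with $e$, it suffices to prove $\omega(\mu+e)\ge\omega(\mu-e)$. For $x=e/\mu\ne1$,
$$\log\frac{\omega(\mu+e)}{\omega(\mu-e)}=\frac{2h_rx}{1-x^2}\Big(\frac{h_r}{1-x^2}-c\Big)-2\log\frac{1+x}{|1-x|}.$$
Put $D=2x/|1-x^2|$. The first term is at least $h_r(h_r-c)D$ if $x<1$, and at least $h_rcD$ if $x>1$. The subtracted term is at most $2D$, because $\log r\le(r-1/r)/2$ for $r\ge1$. Intended power of at least 80% gives $h_r\ge2.8$, so both $h_r(h_r-c)$ and $h_rc$ exceed 2. $\square$

**Lemma 4** (Decay of the pooled estimate). *Assume the common power rule, and fix $b\in(1,2)$ and $\bar\mu>0$. Let $S\le S'$ be finite stopping times such that $|\mu_t|\le\bar\mu$ and $\zeta(\mu_t)\le bh/2$ whenever $S\le t<S'$. Then, for all $x>0$,*
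$$\mathbb P\Big(\max_{S\le t\le S'}M_t^2W_t^{2-b}>x\,M_S^2W_{S+1}^{2-b}\Big)\le C/x .$$

*Proof.* Note that $W_{t+1}$ is $\mathcal F_t$-measurable and that $\gamma_t^2M_t^2/h^2=\gamma_t/W_{t+1}$. On the event $\{S\le t<S'\}$, equation (1) gives
$$\mathbb E[M_{t+1}^2\mid\mathcal F_t]\le M_t^2(1-\gamma_t)\big(1+(b-1)\gamma_t\big)+\frac{C\gamma_t}{W_{t+1}}\le M_t^2(1-\gamma_t)^{2-b}+\frac{C\gamma_t}{W_{t+1}}.$$
Hence $U_t=M_t^2W_t^{2-b}$ satisfies $\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t+d_t$, where $d_t=C(W_{t+1}-W_t)W_{t+1}^{-b}$. Bounding the first term directly and the rest by an integral,
$$\sum_{t\ge S}d_t\le D_S:=\frac{Cb}{b-1}W_{S+1}^{1-b}.$$
The process $U_t+D_S-\sum_{S\le s<t}d_s$, started at $S$ and stopped at $S'$, is therefore a nonnegative supermartingale that dominates $U_t$. Since $1/W_{S+1}\le M_S^2/h^2$, its initial value is at most $CM_S^2W_{S+1}^{2-b}$. Apply the maximal inequality for nonnegative supermartingales, conditionally on $\mathcal F_S$. $\square$

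## B. Proofs of Propositions

**Proof of Proposition 1.** A unique $\mu^*>0$ exists because $\zeta$ is continuous, strictly increasing and unbounded above, with $\zeta_0<h$. The common power rule is an adjusted rule, and Lemma 2 holds with $h_t$ in place of $h$. Define
$$y_t=M_t/\theta,\qquad N_t=\theta^2W_t,\qquad y^*=h/\mu^*.$$
Then $\mu_t=h_t/y_t$, $Q_t=N_ty_t^2$, $N_{t+1}-N_t=\mu_t^2$ and $\gamma_t=\mu_t^2/N_{t+1}$. By (1),
$$y_{t+1}=y_t+\gamma_tF_t+e_{t+1},$$
where
$$F_t=y_t\Big(\frac{\zeta(\mu_t)}{h_t}-1\Big),\qquad e_{t+1}=\frac{\gamma_t}{\mu_t}\big(V_{t+1}-\zeta(\mu_t)\big).$$
Because $|\zeta(\mu)-\mu|\le C$, we have
$$|F_t-1|\le C|y_t|.\tag{8}$$

*Step 1: The noise is summable.* The $e_t$ are martingale differences, and
$$\mathbb E[e_{t+1}^2\mid\mathcal F_t]\le C\,\frac{N_{t+1}-N_t}{N_{t+1}^2}\le C\Big(\frac1{N_t}-\frac1{N_{t+1}}\Big).$$
These bounds sum to at most $C/N_1$, so $\sum e_t$ converges almost surely. Fix a path on which it does.

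*Step 2: $\sum\gamma_t=\infty$ and $N_t\to\infty$.* Suppose $\sum\gamma_t<\infty$. By (1), $N_t$ is bounded, so $\mu_t\to0$ and $|y_t|\to\infty$. However, (8) and Step 1 give $|y_{t+1}|\le K+C\sum_{s\le t}\gamma_s|y_s|$ for some finite $K$. By Gronwall's inequality $y_t$ is bounded, a contradiction. Thus $\sum\gamma_t=\infty$, and $N_t\ge N_1\exp(\sum_{s<t}\gamma_s)\to\infty$.

*Step 3: The drift points toward $y^*$.* Fix $\delta\in(0,y^*/8)$. I claim that, for some $\eta>0$ and all large $t$,
$$F_t\ge\eta\ \text{ if }y_t\le y^*-\delta,\qquad F_t\le-\eta\ \text{ if }y_t\ge y^*+\delta.\tag{9}$$
By (8), there is $a\in(0,y^*/2)$ such that $F_t\ge1/2$ when $|y_t|\le a$. At the other times $Q_t\ge a^2N_t$, so $h_t\to h$ along those times. There are three cases.

- If $y_t<-a$, then $\zeta(\mu_t)<\zeta_0<h$.
- If $a<y_t\le y^*-\delta$, then $\zeta(\mu_t)\ge\zeta(h_t/(y^*-\delta))$, and this bound has a limit above $h$.
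- If $y_t\ge y^*+\delta$, then $\zeta(\mu_t)\le\zeta(h_t/(y^*+\delta))$, and this bound has a limit below $h$.

In each case (9) follows from the definition of $F_t$. In addition, when $y_t\ge y^*/2$,
$$\gamma_t|F_t|\le\frac{C(1+y_t)}{N_ty_t^2}\le\frac C{N_t}.\tag{10}$$

*Step 4: Convergence.* Let $u_t=y_t+\sum_{s>t}e_s$, so that $u_{t+1}=u_t+\gamma_tF_t$ and $u_t-y_t\to0$. For large $t$, (9) and (10) imply that $u_t$:

- rises by at least $\eta\gamma_t$ when $u_t\le y^*-2\delta$;
- falls by at least $\eta\gamma_t$ when $u_t\ge y^*+2\delta$;
- moves by less than $\delta$ when $u_t\ge y^*-3\delta$.

Since $\sum\gamma_t=\infty$, the sequence eventually exceeds $y^*-2\delta$, and afterwards never falls below $y^*-3\delta$. From then on every step is smaller than $\delta$. The same argument shows that it eventually stays below $y^*+3\delta$.

As $\delta$ is arbitrary, $y_t\to y^*$. Hence $Q_t\to\infty$, $h_t\to h$ and $\mu_t\to\mu^*$. The other limits follow. $\square$

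**Proof of Proposition 3.** Here $\mu_t=0$, so the $V_t$ are independent with density $f_0$.

*Part 1.* Choose $L$ so large that $Y=h(2V-h)+h^2(V-h)^2/L$ has negative mean. Since $V$ has Gaussian tails, there is $\lambda>0$ with $r=\mathbb Ee^{\lambda Y}<1$ and $\mathbb Ee^{\lambda V^2}<\infty$. By (2), $Q_{t+1}\le Q_t+Y_{t+1}$ if $Q_t\ge L$, and $Q_{t+1}\le L+V_{t+1}^2$ otherwise. Therefore
$$\mathbb Ee^{\lambda Q_{t+1}}\le r\,\mathbb Ee^{\lambda Q_t}+C,$$
which gives the uniform bound. By Borel–Cantelli, $Q_t=O(\log t)$ almost surely.

Summing (2) and dividing by $t$ now yields
$$\frac1t\sum_{s\le t}\gamma_s(V_{s+1}-h)^2\to h(h-2\zeta_0).$$
The strong law for martingale differences with bounded variances lets us replace $(V_{s+1}-h)^2$ by its mean. This gives the limit $g$. The bound on $M_t$ follows from $M_t^2=Q_t/W_t$ and $\log(W_t/W_1)\ge\sum_{s<t}\gamma_s$.

*Part 2.* Let $\kappa_0=h(2\zeta_0-h)>0$. Almost surely, $|V_t|=O(\sqrt{\log t})$ and
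$$\sum_{s<t}h(2V_{s+1}-h)=\kappa_0t+O(t^{2/3}).$$
The term $\gamma_t(V_{t+1}-h)^2$ in (2) is nonnegative, so $Q_t$ grows at least linearly and $\gamma_t=O(1/t)$. These terms therefore sum to $O(\log^2t)$. It follows that
$$Q_t=\kappa_0t+O(t^{2/3}),\qquad \gamma_t=\frac{h^2}{\kappa_0t}+O(t^{-4/3}).$$
By (1), $M_{t+1}/M_t\to1$, so the sign of $M_t$ is eventually constant, and
$$\log\frac{M_{t+1}}{M_t}=-\frac{h(h-\zeta_0)}{\kappa_0t}+\frac{h(V_{t+1}-\zeta_0)}{\kappa_0t}+O(t^{-4/3}\log t).$$
The middle terms are independent and centered with summable variances, so their series converges. Hence $\log|M_t|+\frac{h-\zeta_0}{2\zeta_0-h}\log t$ has a finite limit. $\square$

**Proof of Proposition 4.** The notation $O_P$ refers to $\theta\to0$. For $\delta\in(0,\bar\mu)$, let $\rho=\min\{t:|\mu_t|\ge\delta\}$. Then $\rho\le\tau$, and $\tau<\infty$ almost surely by Proposition 1. Since $\gamma_s\le\log(W_{s+1}/W_s)$, for $r<t$ we have
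$$t-r\le\Big(1+h^{-2}\max_{r\le s<t}Q_s\Big)\log\frac{W_t}{W_r}.\tag{11}$$

*Upper bound on $\rho$.* Fix $b$ with $\max\{1,2\zeta_0/h\}<b<2$, and choose $\delta$ with $\zeta(\delta)\le bh/2$. Lemma 4 gives $\max_{t\le\rho}M_t^2W_t^{2-b}=O_P(1)$. For $t<\rho$ we also have $|M_t|>h|\theta|/\delta$. Uniformly over these $t$,
$$W_t=O_P\big(|\theta|^{-2/(2-b)}\big),\qquad Q_t=M_t^2W_t^{2-b}\cdot W_t^{b-1}=O_P\big(|\theta|^{-2(b-1)/(2-b)}\big).$$
Applying (11) from $1$ to $\rho-1$ gives
$$\rho=O_P\big(|\theta|^{-2(b-1)/(2-b)}\log(1/|\theta|)\big).\tag{12}$$

*From $\rho$ to $\tau$.* Since $\zeta(\bar\mu)<h$, there is $b'\in(1,2)$ with $\zeta(\bar\mu)\le b'h/2$. Apply Lemma 4 between $\rho$ and $\tau$, using $|M_\rho|\le h|\theta|/\delta$. Uniformly over $\rho<t<\tau$,
$$M_t^2\,(W_t/W_{\rho+1})^{2-b'}=O_P(\theta^2).$$
At these times $|M_t|>h|\theta|/\bar\mu$ and $W_t\ge W_{\rho+1}$. Therefore $W_t/W_{\rho+1}=O_P(1)$ and $M_t^2=O_P(\theta^2)$. On the event $\{\rho<\tau\}$,
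$$\theta^2W_{\rho+1}=\theta^2W_1+\sum_{s\le\rho}\mu_s^2\le\theta^2W_1+\bar\mu^2\rho,$$
so $Q_t=O_P(\rho)$ uniformly over the same times. Either $\tau\le\rho+2$, or (11) applies from $\rho+1$ to $\tau-1$. In both cases $\tau=O_P(\rho)$.

As $b\downarrow\max\{1,2\zeta_0/h\}$, the exponent $2(b-1)/(2-b)$ in (12) tends to $\nu$. This proves the upper bound.

*Lower bound.* If $\nu=0$, it suffices that $\tau\ge1$. Suppose then that $\zeta_0>h/2$.

First, $Q_t$ and $1/M_t$ are $O_P(1)$ for each fixed $t$. Indeed, if this holds at $t$, then $\mu_t$ and $V_{t+1}$ are $O_P(1)$, and so is $Q_{t+1}$ by (2). Moreover,
$$\frac1{M_{t+1}}=\frac1{M_t}\cdot\frac{Q_t+h^2}{Q_t+hV_{t+1}}=O_P(1),$$
because $V_{t+1}$ has a bounded conditional density. Consequently, for every fixed $t_0$, we have $W_{t_0}=O_P(1)$ and $\mathbb P(\rho>t_0)\to1$.

Now fix $\kappa$ with $0<\kappa<h(2\zeta_0-h)$, so that $\kappa<h^2$. Choose $\delta$ with $h(2\zeta(-\delta)-h)\ge\kappa$. By (2), for $t\le\rho$,
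$$Q_t\ge\kappa(t-1)+2h\sum_{s<t}\big(V_{s+1}-\zeta(\mu_s)\big).$$
The sum is a martingale whose increments have bounded variances. By Doob's inequality on dyadic blocks, the probability that its absolute value ever exceeds $Kt^{2/3}$ is at most $C/K^2$.

For any $\varepsilon>0$, there are therefore constants $K_1,K_2,t_0$, independent of $\theta$, such that with probability at least $1-\varepsilon$, for all $t_0\le t\le\rho$,
$$Q_t\ge\kappa t-K_1t^{2/3}\ge\frac{\kappa t}2,\qquad \log\frac{W_{t+1}}{W_t}\le\frac{h^2}{Q_t}\le\frac{h^2}{\kappa t}+K_2t^{-4/3}.$$
On this event, if $\rho>t_0$, summing the second inequality gives
$$\delta^2\le\mu_\rho^2=\frac{h^2\theta^2W_\rho}{Q_\rho}\le K_3\,\theta^2\,W_{t_0}\,\rho^{h^2/\kappa-1}$$
for a constant $K_3$ independent of $\theta$. Thus $1/\tau\le1/\rho=O_P(|\theta|^{2\kappa/(h^2-\kappa)})$. This exponent tends to $\nu$ as $\kappa\uparrow h(2\zeta_0-h)$. $\square$

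**Proof of Proposition 5.** *Upper bound.* Set $\sigma_1=T^{-1/4}$, let $\hat\theta$ be the point of $[1,2]$ nearest to $X_1$, and set $\sigma_t=\hat\theta/h$ thereafter. The first study contributes $O(\sqrt T)$ to the loss. Assumption 1(a) gives $\mathbb E(\hat\theta-\theta)^2\le C_0T^{-1/2}$, so each later study contributes at most $h^2C_0T^{-1/2}$. When $p$ takes values in $[\frac12,1]$, we can take $C_0=2$.

*Lower bound.* The argument adapts the uninformative-price construction of Broder and Rusmevichientong (2012). Let $\Delta=T^{-1/4}$ and $B=1/(4h\Delta)$, with $T$ large enough that $B\ge4h$ and $2h\Delta\le1$. Write $[v]$ for the point of $[-B,B]$ nearest to $v$. Consider
$$\theta_0=1,\quad p_0(v)=\tfrac34;\qquad\qquad \theta_1=1+\Delta,\quad p_1(v)=\tfrac34e^{-h\Delta[v]}.$$
Both publication rules take values in $[\frac12,1]$.

For a study with $1/\sigma=u$, the published t-ratio under the first hypothesis is $V=u+\epsilon$, with $\epsilon\sim N(0,1)$. Under the second, its density is proportional to $\phi(v-u)e^{\psi(v)}$, where
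$$\psi(v)=\Delta(u-h)v+\Delta h\,r(v),\qquad r(v)=v-[v].$$
The Kullback–Leibler divergence between these laws is $\log\mathbb E_0e^{\psi(V)-\mathbb E_0\psi(V)}$. By Cauchy–Schwarz, it is at most
$$\Delta^2(u-h)^2+\tfrac12\log\mathbb E_0\,e^{2\Delta h\,(r(V)-\mathbb E_0r(V))}.$$
To bound the second term, consider two cases.

- If $u>B/2$, use Gaussian concentration: a 1-Lipschitz function $r$ of a unit-variance normal variable satisfies $\log\mathbb Ee^{\lambda(r-\mathbb Er)}\le\lambda^2/2$. The second term is then at most $\Delta^2h^2\le\Delta^2(u-h)^2$.
- If $u\le B/2$, then $|r(V)|\le|\epsilon|\mathbf 1\{|\epsilon|>B/2\}$. The second term is then at most $\mathbb E[e^{|\epsilon|}\mathbf 1\{|\epsilon|>B/2\}]\le C\Delta^4$.

Let $P_0$ and $P_1$ be the laws of the whole record under a given design. The chain rule gives
$$KL(P_0,P_1)\le2\Delta^2L_T(\theta_0,p_0)+CT\Delta^4 .$$
If $L_T(\theta_0,p_0)\ge\sqrt T$, the lower bound holds. Otherwise $KL(P_0,P_1)\le C$.

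For every $u$,
$$(u-h)^2+\big((1+\Delta)u-h\big)^2\ge\frac{h^2\Delta^2}{1+(1+\Delta)^2}\ge\frac{h^2\Delta^2}5 .$$
The two realized losses thus sum to at least $h^2\sqrt T/5$ on every path. Using $\int\min(dP_0,dP_1)\ge\frac12e^{-KL(P_0,P_1)}$ (Tsybakov 2009, Lemma 2.6), we conclude that
$$L_T(\theta_0,p_0)+L_T(\theta_1,p_1)\ge\frac{h^2e^{-C}}{10}\sqrt T.\qquad\square$$
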